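# Minimax Regret for Linear Contextual Bandits with Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interference, the treatment of one unit changes the rewards of others, so the network determines both what a mistake costs and what an observation reveals. For linear contextual bandits with a known network, Xu, Lu and Song (2024) give a regret bound of order $\bar N_T^{1/2}\log\bar N_T$ over $\bar N_T$ units, under eigenvalue, clipping and margin conditions. We propose an algorithm that needs no eigenvalue or clipping condition. In dimension $d$ and with unknown margin exponent $\gamma\ge0$, its regret is of order $d^{(1+\gamma)/(2+\gamma)}\bar N_T^{1/(2+\gamma)}$, without logarithmic factors, whenever the sample size grows at most geometrically. The bound depends on the interference matrices through their column sums and Frobenius norms. For $\gamma>0$, a matching lower bound determines the minimax regret up to constants on every regular sequence of networks. If the design generated by the oracle policy is nondegenerate, the same algorithm has logarithmic regret for $\gamma=1$ and bounded regret for $\gamma>1$. We also prove asymptotic normality without clipping, and extend the regret bound to $K$ arms and to networks that depend on the contexts.

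## 1 Introduction

Many online decisions are made for a group of connected units at once. A platform that gives a discount to one shop changes the sales of the shops nearby, and a vaccination reminder sent to one household also protects its contacts. Each recorded outcome is then a mixture of the effects of several decisions, from which the learner must work out which treatment suits which unit.

Xu, Lu and Song (2024) introduced a linear contextual bandit model for this situation, in which a known matrix $W_t$ mixes the payoffs of the units in round $t$. Their $\epsilon$-greedy, UCB and Thompson sampling algorithms randomize whenever the design matrix becomes ill-conditioned, a step called clipping. Under a margin condition they obtain the regret bound $O(\bar N_T^{1/2}\log\bar N_T)$. This rate does not improve with the margin exponent, and no lower bound accompanies it. The optimal rate, and its dependence on the network, are thus left open. There are two obstacles to finding them.

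**First**, the regressors of connected units are dependent, and $W_t$ may be singular. Individual payoffs cannot in general be recovered, and the usual leave-one-out analysis of least squares does not apply. **Second**, without clipping, some parameter directions may never be estimated accurately. Confidence sets handle this at the price of logarithmic factors, which an exact rate must avoid.

Our contributions are the following.

- We give an algorithm whose regret bound holds for arbitrary round sizes and for signed, asymmetric or singular networks (Theorem 4.3). It replaces the rate $\bar N_T^{1/2}\log\bar N_T$ by $\bar N_T^{1/(2+\gamma)}$, without knowing $\gamma$ or $T$.
- We prove a lower bound for each fixed sequence of networks (Theorem 4.4). On regular sequences, the two bounds match up to constants in the sample size, dimension, noise level and interference strength (Corollary 4.5).
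- We show that the algorithm becomes faster by itself when the oracle design is nondegenerate (Theorem 4.6), and that it supports inference (Theorem 4.7). Theorem 5.1 covers $K>2$ arms, whose detailed theory Xu et al. left to future work.

## 2 Related Work

### 2.1 Interference in Causal Inference and Bandits

In a single stage, interference is commonly modeled through clusters (Hudgens and Halloran, 2008), exposure mappings (Aronow and Samii, 2017) or linear spillovers (Su et al., 2019). Sequential problems without contexts are studied by Agarwal et al. (2024), Jia et al. (2024) and Jamshidi et al. (2026), and unknown networks by Gleich et al. (2026). Wang et al. (2026) prove network-dependent upper and lower bounds that match up to logarithmic factors when the support of the network is known. They consider a fixed population without covariates, and their rate is $\sqrt T$. Xiang et al. (2025) allow contexts and interference across time, and also rely on clipping.

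The closest work is Xu et al. (2024), whose model and transformed regressors we adopt. We know of no sharper regret bound for that model.

### 2.2 Linear Contextual Bandits under a Margin Condition

Without interference, logarithmic or bounded regret is known when the contexts on which each arm is optimal are sufficiently diverse (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020; Bastani et al., 2021; Papini et al., 2021). For general action sets with a uniform gap, see Oh and Lee (2026). The exponent $1/(2+\gamma)$ also has precedents without interference. It appears, with logarithmic factors, in selective sampling (Dekel et al., 2012) and in linear contextual bandits (Kato and Ito, 2024). Our results remove those factors, allow interference, and identify the optimal dependence on the network.

Several of our tools are borrowed. Refitting on doubling epochs follows Simchi-Levi and Xu (2022). Randomizing according to standardized gap estimates is related to Cesa-Bianchi et al. (2017) and Bian and Jun (2022). Bounding leverage by exchangeability is classical for independent rows (Forster and Warmuth, 2002; Mourtada, 2022). We use a drift argument in the style of Hajek (1982), and Assouad's method as in Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010). The ingredients we believe to be new are the leverage bound for network-dependent rows and the score recursion (3).

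## 3 Problem Formulation

Round $t$ contains $N_t\ge1$ units, and $\bar N_t=\sum_{s\le t}N_s$. The learner observes contexts $X_{ti}\in\mathbb R^d$ and a matrix $W_t\in[-1,1]^{N_t\times N_t}$ with unit diagonal. It chooses all actions $A_{ti}\in\{0,1\}$ and then observes
$$
R_{ti}=\sum_{j=1}^{N_t}W_{t,ij}f(X_{tj},A_{tj})+\epsilon_{ti},\qquad f(x,a)=x'\beta_a .
$$
The contexts are i.i.d. with an unknown law $\mathcal P$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and are independent of the contexts. The networks are deterministic; by conditioning, this covers random networks independent of the contexts and errors. Section 5 lets the networks depend on the contexts. Throughout, $X\sim\mathcal P$ denotes a context independent of all data.

Let $\omega_{ti}=\sum_jW_{t,ji}$ and $g(x)=f(x,1)-f(x,0)$, and set $\operatorname{sgn}(0)=1$. The mean total reward in round $t$ is $\sum_i\omega_{ti}f(X_{ti},A_{ti})$. It is maximized by the oracle actions $A^*_{ti}=\mathbf 1\{\operatorname{sgn}\omega_{ti}=\operatorname{sgn}g(X_{ti})\}$, so the regret is
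$$
\mathrm{Reg}_T=\sum_{t\le T}\sum_{i\le N_t}|\omega_{ti}|\;\mathbb E\big[|g(X_{ti})|\,\mathbf 1\{A_{ti}\ne A^*_{ti}\}\big].
$$
We summarize the networks by their cumulative *weight* and *information*,
$$
\Omega_t=\sum_{s\le t}\|\omega_s\|_1,\qquad I_t=\sum_{s\le t}\|W_s\|_F^2 .
$$
Without interference, both equal $\bar N_t$.

### 3.1 Offline Estimation within an Epoch

Put $t_0=0$ and $t_m=\min\{t>t_{m-1}:I_t\ge2I_{t_{m-1}}\}$. Epoch $m$ consists of the rounds $t_{m-1}<t\le t_m$, so epoch 1 is the first round. Epoch $m$ carries information $J_m=I_{t_m}-I_{t_{m-1}}\ge I_{t_m}/2$, and hence
$$
I_{t-1}\le 2I_{t_m}\le4J_m\qquad\text{for every round $t$ in epoch $m+1$.}\tag{1}
$$

Write $\beta=(\beta_0',\beta_1')'$ and $\phi(x,a)=((1-a)x',ax')'$. The contrast $c(x)=\phi(x,1)-\phi(x,0)$ satisfies $g(x)=c(x)'\beta$. Let $\Phi_t$ have rows $\phi(X_{ti},A_{ti})'$ and put $\widetilde X_t=W_t\Phi_t$, so that $R_t=\widetilde X_t\beta+\epsilon_t$. With sums over the rounds of epoch $m$ only, define
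$$
V_m=\sum_t\widetilde X_t'\widetilde X_t,\qquad\widehat\beta_{(m)}=V_m^{+}\sum_t\widetilde X_t'R_t,
$$
where $V_m^+$ is the pseudoinverse. Let $b_m(x)=\{c(x)'V_m^+c(x)\}^{1/2}$ if $c(x)$ lies in the range of $V_m$, and $b_m(x)=\infty$ otherwise. The $z$-statistic for $g(x)$ is
$$
z_m(x)=\frac{c(x)'\widehat\beta_{(m)}}{\sigma b_m(x)}\ \text{ if }0<b_m(x)<\infty,\qquad z_m(x)=0\ \text{ otherwise.}\tag{2}
$$

### 3.2 Online Algorithm

We accumulate these statistics into a score, shrinking the old evidence slightly at each update:
$$
S_1\equiv0,\qquad S_{m+1}(x)=\psi(S_m(x))+z_m(x),\qquad\psi(y)=\operatorname{sgn}(y)\big(|y|-\sqrt{|y|}\big)_+ .\tag{3}
$$

**Algorithm 1** (Linear Score Sampling With Interference). Input: $\sigma$. For each epoch $m=1,2,\dots$:

1. In each round of the epoch, draw the actions independently across units, choosing $A_{ti}=1$ with probability $\big[1+\exp\{-\operatorname{sgn}(\omega_{ti})S_m(X_{ti})\}\big]^{-1}$.
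2. At the end of the epoch, store $V_m$ and $\widehat\beta_{(m)}$, which define $S_{m+1}$ through (2) and (3).

At most $2+\log_2I_T$ epochs start by round $T$, and each requires one least squares fit. The shrinkage $\sqrt{|y|}$ is unbounded, which prevents misleading evidence from building up. It is also $o(|y|)$, so strong correct evidence is nearly preserved.

## 4 Theory

We first bound the leverage of the least squares fit and the probability of a suboptimal action. These two bounds lead to the results on regret and inference. All proofs are in the Appendix.

**Assumption 1** (Boundedness).

a. $|f(X,a)|\le B$ almost surely for each arm $a$.

b. $\sum_j|W_{t,ij}|\le L$ and $\sum_j|W_{t,ji}|\le L$ for all $t$ and $i$.

**Assumption 2** (Margin Condition). For some $\gamma\ge0$ and $C_0>0$, $\mathbb P(0<|g(X)|\le h)\le C_0h^\gamma$ for all $h>0$.

**Assumption 3** (Nondegenerate Oracle Design). $\|X\|_2\le L_x$ almost surely, and $\bar N_T^{-1}\sum_{t\le T}\mathbb E[\widetilde X_t^{*\prime}\widetilde X^*_t]\to G_*\succ0$ as $T\to\infty$, where $\widetilde X^*_t$ is $\widetilde X_t$ evaluated at the oracle actions.

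Assumptions 1 and 2 follow from the boundedness and margin conditions of Xu et al. (2024). Assumption 2 always holds with $\gamma=0$ and $C_0=1$. Assumption 3 is used only in Theorems 4.6 and 4.7(2). It corresponds, for vanishing exploration, to the invertibility of the matrix $G$ in their normality theorem, on which their regret proof relies. Assumption 1b implies
$$
L\ge1,\qquad\|W_t\|_{\rm op}\le L,\qquad N_t\le\|W_t\|_F^2\le LN_t,\qquad\|\omega_t\|_1\le LN_t.\tag{4}
$$
We write $\theta=(1+\gamma)/(2+\gamma)$.

### 4.1 Leverage Bound of the OLS Estimator

Let $\kappa_m(x)=e^{-|S_m(x)|}$. In epoch $m$, each arm is chosen at context $x$ with probability at least $\kappa_m(x)/2$.

**Theorem 4.1.** Under Assumption 1b, for every epoch $m$,
$$
\mathbb E\big[\kappa_m(X)\min\{b_m(X)^2,L^{-5}\}\big]\le\frac{512\,d}{J_m}.
$$

**Remark.** Nothing is assumed about $\mathcal P$ or about the smallest singular value of $W_t$, and the epoch may be a single connected network. The effective sample size is the squared Frobenius norm. The constant $L$ enters only through the truncation level.

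### 4.2 The Probability of a Suboptimal Action

Given the earlier epochs, a unit with context $x$ in epoch $m$ deviates from the oracle with probability
$$
q_m(x)=\big[1+\exp\{\operatorname{sgn}(g(x))S_m(x)\}\big]^{-1},
$$
whatever its weight. Let $u_m(x)=|g(x)|/\{\sigma b_m(x)\}$ if $0<b_m(x)<\infty$, and $u_m(x)=0$ otherwise.

**Theorem 4.2.** For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that for all $m$ and $x$,
$$
\mathbb E\,q_{m+1}(x)\le C_\alpha\Big(\mathbb E\big[\kappa_m(x)e^{-u_m(x)}\big]\Big)^{\alpha}.
$$

**Remark.** An error at $x$ is likely only if the previous epoch randomized at $x$ and still estimated $g(x)$ poorly. Theorem 4.1 says that such contexts are rare. No union bound over contexts or epochs is taken, which is why no logarithm appears below.

### 4.3 Regret Bound

Our main result follows.

**Theorem 4.3.** Under Assumptions 1 and 2, for every $T$ and every sequence of networks, Algorithm 1 satisfies
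$$
\mathrm{Reg}_T\le C_\gamma\sum_{t=1}^T\|\omega_t\|_1\,\rho(I_{t-1}),
$$
where $C_\gamma$ depends only on $\gamma$, $\rho(0)=B$, and
$$
\rho(I)=\min\bigg\{B,\ \ C_0^{\frac1{2+\gamma}}\Big(\frac{\sigma^2d}{I}\Big)^{\frac{1+\gamma}{2+\gamma}}+B\Big(\frac{L^5d}{I}\Big)^{\frac{2+\gamma}{3+\gamma}}\bigg\}.
$$
In particular, suppose that
$$
\bar N_t\le\Lambda\bar N_{t-1}\quad\text{for all }t\ge2.\tag{5}
$$
Then, with $C$ depending only on $(\gamma,C_0,B,\sigma,L,\Lambda)$,
$$
\mathrm{Reg}_T\le C\Big(N_1+d^{\frac{1+\gamma}{2+\gamma}}\,\bar N_T^{\frac1{2+\gamma}}\Big).
$$

**Remark.** For every $\gamma>0$ this improves on $\bar N_T^{1/2}\log\bar N_T$ by a power of $\bar N_T$. With no margin condition it gives $O(\sqrt{d\bar N_T})$. Any sublinear rate in $\bar N_T$ needs some restriction on the round sizes, because the first round is played without data.

For the lower bound, let $\mathcal C_\gamma$ be the class of pairs $(\mathcal P,\beta)$ with $\|X\|_2\le1$ that satisfy Assumptions 1a and 2 with $B=3$ and $C_0=1$.

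**Theorem 4.4.** Let $\gamma>0$ and $d\ge2$, and fix any networks satisfying Assumption 1b. With $1/0=\infty$, put
$$
h(I)=\min\Big\{\tfrac12L^{-\max(3,\,2/\gamma)},\ \Big(\frac{\sigma^2d}{32I}\Big)^{\frac1{2+\gamma}}\Big\}.
$$
The following hold for every policy.

1. For each $t\le T$, some instance in $\mathcal C_\gamma$ has $\mathrm{Reg}_T\ge\frac18\Omega_t\,h(I_{t-1})^{1+\gamma}$.
2. If all $\omega_{ti}\ge1$, some instance in $\mathcal C_\gamma$ with $\lambda_{\min}(\mathbb E XX')\ge1/(2d)$ has $\mathrm{Reg}_T\ge\frac18\Omega_T\,h(I_T)^{1+\gamma}$.

**Corollary 4.5.** In the setting of Theorem 4.4, let $\mathfrak R_T$ be the minimax regret over $\mathcal C_\gamma$.

1. Call $(W_t)_{t\ge1}$ *regular* if $I_t\le\Lambda I_{t-1}$ for $t\ge2$ and all ratios $\|\omega_t\|_1/\|W_t\|_F^2$ lie in $[\varrho/\Lambda,\varrho]$ for some $\varrho>0$. For a regular sequence and all sufficiently large $T$,
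$$
\frac1{256}\,\Omega_T\Big(\frac{\sigma^2d}{I_T}\Big)^{\theta}\le\mathfrak R_T\le C_{\gamma,\Lambda}\,\Omega_T\Big(\frac{\sigma^2d}{I_T}\Big)^{\theta},
$$
and Algorithm 1 attains the upper bound.
2. For any sequence and any $T$, the worst-case regret of Algorithm 1 over $\mathcal C_\gamma$ is at most $C_{\gamma,\sigma,L}\min\{T,2+\log_2I_T\}\,\mathfrak R_T$.

**Remark.** Part 2 of Theorem 4.4 covers all nonnegative networks. Thus the exponent $1/(2+\gamma)$ remains optimal under the condition $\lambda_{\min}(\mathbb EXX')>\lambda$ of Xu et al., for any $\lambda<1/(2d)$.

The corollary also shows that interference can hurt or help. Suppose the rounds have equal size and each row and column of $W_t$ has exactly $k$ nonzero entries. If these entries all equal 1, the minimax regret is of order $k^{1/(2+\gamma)}$ times its value without interference. If they equal $\pm1$ and each column sums to 1, the factor is $k^{-(1+\gamma)/(2+\gamma)}$.

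On easier instances the same algorithm does better.

**Theorem 4.6.** Under Assumptions 1–3 there is a constant $C$, not depending on $T$, such that
$$
\mathrm{Reg}_T\le C\sum_{t=1}^TN_t(1+\bar N_{t-1})^{-(1+\gamma)/2}.
$$
Under (5), this is $O(\bar N_T^{(1-\gamma)/2})$ for $\gamma<1$, $O(\log\bar N_T)$ for $\gamma=1$, and $O(1)$ for $\gamma>1$.

**Remark.** These are the rates known for diverse contexts without interference (Bastani et al., 2021). Algorithm 1 does not need to know whether Assumption 3 holds.

### 4.4 Statistical Inference

Let $F_{ti}=\max_a\omega_{ti}f(X_{ti},a)$. The optimal value on the given networks is $\mathcal V^*_T=\bar N_T^{-1}\sum_{t,i}\mathbb EF_{ti}$. We estimate it by the average observed reward $\widehat{\mathcal V}_T=\bar N_T^{-1}\sum_{t,i}R_{ti}$. Let $\widehat\beta_T$ be the least squares estimator that pools all $T$ rounds.

**Theorem 4.7.** Suppose that Assumptions 1 and 2 hold with $\gamma>0$, and that (5) holds. Let $T\to\infty$.

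1. With $\sigma_T^2=\sigma^2+\bar N_T^{-1}\sum_{t,i}\operatorname{Var}F_{ti}$, we have $\sqrt{\bar N_T}\,(\widehat{\mathcal V}_T-\mathcal V^*_T)/\sigma_T\xrightarrow{\mathcal D}\mathcal N(0,1)$.
2. If also Assumption 3 holds and $\mathbb P(g(X)=0)=0$, then $\sqrt{\bar N_T}\,(\widehat\beta_T-\beta)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2G_*^{-1})$.

**Remark.** These are the counterparts, for given networks, of the two limit theorems of Xu et al. with vanishing exploration. Neither needs clipping. Part 1 also needs no propensity model and no consistent estimate of $\beta$.

## 5 Extension to $K>2$ Arms and Context-Dependent Networks

Now let there be $K\ge2$ arms, with $\phi(x,a)\in\mathbb R^{Kd}$ equal to $x$ in block $a$ and zero elsewhere. Suppose the rounds $(N_t,(X_{ti})_i,W_t)$ are i.i.d. and independent of the errors, with $N_t\le n_0$. Any dependence is allowed within a round. For example, $W_t$ may be a similarity matrix computed from the contexts.

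Let epoch $m$ have $2^{m-1}$ rounds. For each pair of arms, define $S^{aa'}_m$ by (2) and (3) with the contrast $\phi(x,a)-\phi(x,a')$. A unit with context $x$ and $\varsigma=\operatorname{sgn}\omega_{ti}$ receives arm $a$, independently of the other units, with probability
$$
p_m(a)\propto\exp\{-\ell^a_m\},\qquad\ell_m^a=\max_{a'}\varsigma S_m^{a'a}(x).
$$
For $K=2$ this is the sampling rule of Algorithm 1. Define the gaps $\Delta_a(x,\varsigma)=\max_{a'}\varsigma f(x,a')-\varsigma f(x,a)$.

**Theorem 5.1.** Suppose that $|f(X_{ti},a)|\le B$ almost surely and that, for all $i\le n_0$, all arms $a$ and all $h>0$,
$$
\mathbb P\big(i\le N_t,\ 0<\Delta_a(X_{ti},\operatorname{sgn}\omega_{ti})\le h\big)\le C_0h^\gamma .
$$
Then $\mathrm{Reg}_T\le Cd^{\frac{1+\gamma}{2+\gamma}}T^{\frac1{2+\gamma}}$, where $C$ depends only on $(\gamma,C_0,B,\sigma,K,n_0)$.

## 6 Summary

We determined the minimax regret of two-armed linear contextual bandits with interference on regular network sequences. One algorithm attains it for all positive margin exponents, accelerates under a nondegenerate oracle design, and permits inference without clipping. For irregular sequences, our bounds can differ by a factor of the order of the number of epochs. We have not optimized the dependence on $\gamma$, $K$ or $n_0$, nor tested the algorithm numerically. Unknown interference matrices are a natural next problem.

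# Appendix

Let $\mathcal F_m$ be the $\sigma$-field generated by the first $m$ epochs. We write $\|v\|_V=(v'Vv)^{1/2}$ and $y_-=\max(-y,0)$. Constants $C$ may change from line to line.

## A Proof of Theorem 4.1: the Leverage Bound

All expectations in this proof are conditional on $\mathcal F_{m-1}$. Number the units of epoch $m$ as $1,\dots,n$, and let $W$ be the block-diagonal matrix formed by its networks. Then $\|W\|_F^2=J_m$ and $\|W\|_{\rm op}\le L$. The score is fixed during the epoch, so the vectors $\phi_j=\phi(X_j,A_j)$ are independent.

Let $M$ have rows $M_i'$, where $M_i=\sum_jW_{ij}\phi_j$. Fix $\lambda>0$ and put $V=M'M+\lambda\,\mathrm{Id}$ and $H_i=\|M_i\|^2_{V^{-1}}$. Then $\sum_iH_i\le2d$.

**Step 1: Keep the large entries of each row.** Let $U_i=\{j:|W_{ij}|\ge1/L\}$ and $r_i=\sum_{j\in U_i}W_{ij}^2$. Since $i\in U_i$ and $|W_{ij}|\le1$, we have $1\le r_i\le L$. Also $\sum_{j\notin U_i}W_{ij}^2\le L^{-1}\sum_j|W_{ij}|\le1\le r_i$. Therefore
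$$
\sum_ir_i\ge J_m/2.\tag{6}
$$

**Step 2: Resample these neighbors.** Let $(\phi_j^\circ)$ be an independent copy of $(\phi_j)$, and define
$$
\delta_j=\phi^\circ_j-\phi_j,\qquad D_j=\|\delta_j\|^2_{V^{-1}},\qquad Y_i=\sum_{j\in U_i}W_{ij}^2D_j .
$$
For $U\subseteq U_i$, define $M^U$, $V^U$ and $H_i^U$ by replacing $\phi_j$ with $\phi_j^\circ$ for all $j\in U$. Each $H_i^U$ has the same law as $H_i$.

By the definition of $U_i$, $\sum_{j\in U_i}D_j\le L^2Y_i$. Thus, for every vector $v$,
$$
\|(M^U-M)v\|_2\le L\Big(\sum_{j\in U}(\delta_j'v)^2\Big)^{1/2}\le L^2\sqrt{Y_i}\,\|v\|_V .
$$
The triangle inequality, applied to the stacked vector $(M^Uv,\sqrt\lambda\,v)$, gives $V^U\preceq(1+L^2\sqrt{Y_i})^2V$. It follows that
$$
\|M_i^U\|^2_{V^{-1}}\le(1+L^2\sqrt{Y_i})^2H_i^U.\tag{7}
$$

Now draw $U$ uniformly from the subsets of $U_i$. Then $M_i^U=\overline M_i+\frac12\sum_{j\in U_i}\varepsilon_jW_{ij}\delta_j$, where the $\varepsilon_j$ are independent uniform signs and $\overline M_i$ does not depend on $U$. The left side of (7) therefore has average at least $Y_i/4$ over $U$. Since $Y/(1+L^2\sqrt Y)^2\ge\frac14\min(Y,L^{-4})$, we obtain
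$$
\mathbb E\min(Y_i,L^{-4})\le16\,\mathbb EH_i .
$$
Because $r_i\le L$, we have $\sum_{j\in U_i}W_{ij}^2\min(D_j,L^{-5})\le\min(Y_i,L^{-4})$. Summing over $i$ gives
$$
\sum_i\sum_{j\in U_i}W_{ij}^2\,\mathbb E\min(D_j,L^{-5})\le32d.\tag{8}
$$

**Step 3: Pass to the contrast.** For any $x$, $c(x)=\{\phi(x,1)-\phi_j\}-\{\phi(x,0)-\phi_j\}$. Hence one of the two arms satisfies $\|\phi(x,a)-\phi_j\|_{V^{-1}}\ge\frac12\|c(x)\|_{V^{-1}}$. Given the original sample and the context $x$ of $\phi^\circ_j$, that arm is drawn with probability at least $\kappa_m(x)/2$. Consequently, for every $j$,
$$
\mathbb E\min(D_j,L^{-5})\ge\tfrac18\,\mathbb E\big[\kappa_m(X)\min\{\|c(X)\|^2_{V^{-1}},L^{-5}\}\big].
$$
By (6) and (8), the expectation on the right is at most $512d/J_m$. As $\lambda\downarrow0$, $\|c(x)\|_{V^{-1}}\uparrow b_m(x)$, and monotone convergence completes the proof. ∎

## B Proof of Theorem 4.2: the Probability of a Suboptimal Action

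Fix $x$ and omit it from the notation. Put $y_m=\operatorname{sgn}(g)S_m$.

**Step 1: A Gaussian recursion.** Let $\mathcal G_m$ be generated by $\mathcal F_{m-1}$ and the contexts and actions of epoch $m$. These actions do not use the rewards of epoch $m$, so the errors of that epoch are independent of $\mathcal G_m$. If $0<b_m<\infty$, then given $\mathcal G_m$ we have $c'\widehat\beta_{(m)}\sim\mathcal N(g,\sigma^2b_m^2)$. Since $\psi$ is odd,
$$
y_1=0,\qquad y_{m+1}=\psi(y_m)+u_m+\xi_m.\tag{9}
$$
Here $y_m$ and $u_m\ge0$ are $\mathcal G_m$-measurable. Given $\mathcal G_m$, the variable $\xi_m$ is either standard normal or zero.

**Step 2: Misleading evidence has all exponential moments.** We claim that for each $k\ge1$,
$$
\sup_m\mathbb E\exp\{k(y_m)_-\}\le C_k,\tag{10}
$$
where $C_k$ depends only on $k$. Put $w_m=(y_m)_-$. As $\psi$ is odd and nondecreasing, (9) gives $w_{m+1}\le(\psi(w_m)-\xi_m)_+$. Hence
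$$
\mathbb Ee^{kw_{m+1}}\le1+e^{k^2/2}\,\mathbb Ee^{k\psi(w_m)}.
$$
Let $\bar w=(1+k/2)^2$. For $w\ge\bar w$ we have $k^2/2+k\psi(w)\le kw-k$. Therefore
$$
\mathbb Ee^{kw_{m+1}}\le1+e^{k^2/2+k\bar w}+\tfrac12\mathbb Ee^{kw_m}.
$$
Induction from $w_1=0$ proves (10) with $C_k=2(1+e^{k^2/2+k\bar w})$.

**Step 3: Apply Hölder's inequality.** For every real $y$,
$$
-\psi(y)\le-|y|+\sqrt{|y|}+2y_-\le-\alpha|y|+\frac1{4(1-\alpha)}+2y_- .
$$
Put $k=1/(1-\alpha)$. Using $q_{m+1}\le e^{-y_{m+1}}$ and $u_m\ge0$, we get
$$
q_{m+1}\le e^{k/4}\,(\kappa_me^{-u_m})^\alpha\,e^{2w_m-\xi_m}.
$$
By (10), $\mathbb Ee^{k(2w_m-\xi_m)}\le e^{k^2/2}C_{2k}$. Hölder's inequality with exponents $1/\alpha$ and $k$ proves the theorem. ∎

## C Proof of Theorem 4.3: the Regret Bound

Set $\alpha=(2+\gamma)/(3+\gamma)$.

**Lemma C.1.** Let $\Delta,\Gamma\ge0$ be random variables with $\mathbb P(0<\Delta\le h)\le C_0h^\gamma$ for all $h>0$. Then
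$$
\mathbb E\big[\Delta\min\{1,(\Gamma/\Delta^2)^\alpha\};\,\Delta>0\big]\le3\,C_0^{1/(2+\gamma)}(\mathbb E\Gamma)^\theta .
$$

*Proof.* We may assume $0<\mathbb E\Gamma<\infty$. Writing $\Delta^{-1-\gamma}=\int_\Delta^\infty(1+\gamma)y^{-2-\gamma}dy$ and using Fubini's theorem gives
$$
\mathbb E[\Delta^{-1-\gamma};\,\Delta>h]\le(1+\gamma)C_0/h.\tag{11}
$$
The event $\{\Delta\le h\}$ contributes at most $C_0h^{1+\gamma}$. Since $(1-2\alpha)/(1-\alpha)=-1-\gamma$, Hölder's inequality and (11) bound the remaining part by
$$
\mathbb E[\Gamma^\alpha\Delta^{1-2\alpha};\,\Delta>h]\le(\mathbb E\Gamma)^\alpha\{(1+\gamma)C_0/h\}^{1-\alpha}.
$$
Choose $h$ with $C_0h^{2+\gamma}=\mathbb E\Gamma$. The last bound becomes $(1+\gamma)^{1/(3+\gamma)}C_0h^{1+\gamma}\le2C_0h^{1+\gamma}$, and the lemma follows. ∎

**Step 1: Regret of one unit.** Define
$$
\bar q_{m+1}(x)=\mathbb Eq_{m+1}(x),\qquad\Gamma(x)=\mathbb E[\kappa_m(x)\min\{b_m(x)^2,L^{-5}\}].
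$$
If $g(x)\ne0$, then $e^{-u}\le\min(1,u^{-2})$ gives
$$
e^{-u_m(x)}\le\min\Big\{1,\frac{\sigma^2b_m(x)^2}{g(x)^2}\Big\}\le\Big(\frac{\sigma^2}{g(x)^2}+L^5\Big)\min\{b_m(x)^2,L^{-5}\}.
$$
By Theorem 4.2 and $\bar q_{m+1}\le1$,
$$
\bar q_{m+1}(x)\le C_\gamma\Big[\min\big\{1,(\sigma^2\Gamma(x)/g(x)^2)^\alpha\big\}+(L^5\Gamma(x))^\alpha\Big].
$$
Multiply by $|g(x)|$ and integrate over $\mathcal P$. Apply Lemma C.1 to the first term. For the second, use $|g|\le2B$ and Jensen's inequality. Theorem 4.1 gives $\mathbb E\Gamma(X)\le512d/J_m$, so together with the trivial bound $2B$ we have
$$
\mathbb E\big[|g(X)|\,\bar q_{m+1}(X)\big]\le C_\gamma\,\rho(J_m).\tag{12}
$$

**Step 2: Sum over rounds.** The contexts of epoch $m+1$ are independent of $S_{m+1}$. The regret of a round $t$ in that epoch is thus $\|\omega_t\|_1$ times the left side of (12). By (1), $\rho(J_m)\le4\rho(I_{t-1})$. Round 1 costs at most $B\|\omega_1\|_1$. This proves the first claim.

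For the second, $\alpha>\theta$ implies $\rho(I)\le C\min\{1,(d/I)^\theta\}$. By (4), it remains to note that under (5),
$$
\sum_{t=2}^TN_t\bar N_{t-1}^{-\theta}\le\Lambda^\theta\sum_{t=2}^TN_t\bar N_t^{-\theta}\le\Lambda^\theta\int_0^{\bar N_T}y^{-\theta}dy=(2+\gamma)\Lambda^\theta\bar N_T^{1-\theta}.\tag{13}
$$
∎

## D Proofs of Theorem 4.4 and Corollary 4.5: the Lower Bound

In part 1, take $h=h(I_{t-1})$. In part 2, take $t=T$ and $h=h(I_T)$.

**Step 1: Construct the instances.** Let $r=d-1\ge d/2$ and $p=h^\gamma/(2r)$, so that $pL^2\le1$. Let $e_1,\dots,e_d$ be the standard basis. For $\nu\in\{\pm1\}^r$, set
$$
\beta_0=0,\qquad\beta_1=-2\sum_{k\le d}e_k+2h\sum_{k\le r}\nu_ke_k .
$$
The law $\mathcal P$ puts mass $p$ on each $x_k=(e_k-e_d)/2$, $k\le r$. The remaining mass, at least $1/2$, is placed on $e_d$ in part 1. In part 2 it is spread evenly over $e_1,\dots,e_d$, so that $\mathbb EXX'\succeq\mathrm{Id}/(2d)$.

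We have $g(x_k)=h\nu_k$ and $g(e_k)\in[-3,-1]$, and the points $x_k$ have total mass $h^\gamma/2$. All these instances therefore belong to $\mathcal C_\gamma$. Let $\overline R$ be the average of $\mathrm{Reg}_T$ over $\nu$.

**Step 2: Reduce to testing.** Let $P_\nu$ be the law of the first $t-1$ rounds, and let $\nu^k$ be $\nu$ with coordinate $k$ reversed. For a unit $j$ in a round $s\le t$, the event $\{X_{sj}=x_k,A_{sj}=1\}$ has probability $p\,\mathbb E_\nu\chi$. Here $\chi\in[0,1]$ is a function of the earlier rounds that does not depend on $\nu$.

The oracle actions at $x_k$ under $\nu$ and $\nu^k$ are opposite. The two probabilities of $\{X_{sj}=x_k,A_{sj}\ne A^*_{sj}\}$ therefore add up to at least $p\{1-\mathrm{TV}(P_\nu,P_{\nu^k})\}$. Sum over units and over $k$, and apply the inequalities of Pinsker and Jensen. This gives
$$
\overline R\ge\tfrac14\Omega_th^{1+\gamma}\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big),\tag{14}
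$$
where $\overline{\mathrm{KL}}$ is the average of $\mathrm{KL}(P_\nu\|P_{\nu^k})$ over $\nu$ and $k$.

**Step 3: Bound the divergence.** Reversing $\nu_k$ changes the mean reward vector of round $s$ by $W_s(\eta_s+\zeta_s)$, where
$$
|\eta_{sj}|\le2h\,\mathbf 1\{X_{sj}=x_k\},\qquad|\zeta_{sj}|=4h\,\mathbf 1\{X_{sj}=e_k,A_{sj}=1\}.
$$
The contexts are independent, so for any choice of actions,
$$
\mathbb E_\nu\|W_s\eta_s\|_2^2\le4h^2\sum_i\mathbb E\Big(\sum_j|W_{s,ij}|\mathbf 1\{X_{sj}=x_k\}\Big)^2\le4h^2\big(p\|W_s\|_F^2+p^2L^2N_s\big)\le8h^2p\|W_s\|_F^2 .
$$
The chain rule for the divergence now yields
$$
\mathrm{KL}(P_\nu\|P_{\nu^k})=\sum_{s<t}\frac{\mathbb E_\nu\|W_s(\eta_s+\zeta_s)\|_2^2}{2\sigma^2}\le\frac{8h^2pI_{t-1}}{\sigma^2}+\frac{16h^2L^2}{\sigma^2}\sum_{s<t}\sum_jP_\nu(X_{sj}=e_k,A_{sj}=1).
$$
The first term is at most $1/4$ by the choice of $h$. In part 1 the second term vanishes, and (14) gives the claim.

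In part 2, each use of arm 1 at a context $e_k$ costs at least 1, because $\omega_{sj}\ge1$. The average of the second term is therefore at most $32h^2L^2\overline R/(\sigma^2d)$. If this is at most $1/4$, then (14) again gives the claim. Otherwise, the inequalities $\sigma^2d\ge32I_Th^{2+\gamma}$, $\Omega_T\le LI_T$ and $h\le L^{-3}$ give
$$
\overline R\ge\frac{\sigma^2d}{128L^2h^2}\ge\frac{I_Th^\gamma}{4L^2}\ge\frac{\Omega_Th^{1+\gamma}}4 .
$$
This proves Theorem 4.4. ∎

**Proof of Corollary 4.5.** For large $T$, $h(I_{T-1})^{1+\gamma}\ge(\sigma^2d/(32I_T))^\theta$, which gives the lower bound in part 1. For the upper bound, apply the calculation (13) to $I_t$:
$$
\sum_{t=2}^T\|\omega_t\|_1I_{t-1}^{-\theta}\le(2+\gamma)\Lambda^\theta\varrho\, I_T^{1-\theta}\le(2+\gamma)\Lambda^{1+\theta}\,\Omega_TI_T^{-\theta}.
$$
The first round and the second term of $\rho$ contribute $O(I_T^{1-\alpha})=o(I_T^{1-\theta})$, uniformly over $\mathcal C_\gamma$.

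For part 2, note that $\rho(I)\le C_{\gamma,\sigma,L}\,h(I)^{1+\gamma}$ on $\mathcal C_\gamma$. Within an epoch, $I_{t-1}$ varies by a factor of at most 2. Each epoch therefore contributes at most $C\,\Omega_th(I_{t-1})^{1+\gamma}\le8C\,\mathfrak R_T$, where $t$ is its last round not exceeding $T$. There are at most $\min\{T,2+\log_2I_T\}$ epochs. ∎

## E Proof of Theorem 4.6: Faster Rates

We use the notation $n$, $W$ and $\phi_j$ of Appendix A for epoch $m$. By (4), $n\ge J_m/L\ge\bar N_{t_m}/(2L)$. Assumption 3 then implies that the expected oracle Gram matrix of the epoch, divided by $n$, tends to $G_*$. For large $m$, its smallest eigenvalue is thus at least $\lambda_*n$, where $\lambda_*=\lambda_{\min}(G_*)/2$. The finitely many earlier epochs are absorbed into $C$.

**Step 1: The expected design.** Condition on $\mathcal F_{m-1}$. Let $\overline V=\mathbb E[V_m\mid\mathcal F_{m-1}]$ and $\Xi=\int(1-q_m)^{-1}d\mathcal P\ge1$. Since $(1-q_m)^{-1}\le2e^{(y_m)_-}$, Jensen's inequality and (10) bound every unconditional moment of $\Xi$ uniformly in $m$.

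Fix a unit vector $v$. Let $\mu_j$ and $\tau_j^2$ be the conditional mean and variance of $\phi_j'v$, and let $Z^*_j=\phi(X_j,A_j^*)'v$. Put $Q=v'\overline Vv/n$. By independence and $W_{jj}=1$,
$$
nQ=\|W\mu\|_2^2+\sum_j\|W_{\cdot j}\|_2^2\,\tau_j^2\ge\|W\mu\|_2^2+\sum_j\tau_j^2 .
$$
Also $\tau_j^2\ge\mathbb E[(1-q_m(X_j))(Z_j^*-\mu_j)^2]$ and $|Z_j^*-\mu_j|\le2L_x$. The Cauchy–Schwarz inequality gives $\mathbb E(Z^*_j-\mu_j)^2\le2L_x\tau_j\sqrt\Xi$. Hence
$$
\lambda_*n\le\mathbb E\|WZ^*\|_2^2\le2\|W\mu\|_2^2+2L^2\sum_j\mathbb E(Z_j^*-\mu_j)^2\le2nQ+4L^2L_x\,n\sqrt{\Xi Q}.
$$
It follows that $\lambda_{\min}(\overline V)\ge c_1n/\Xi$ for a constant $c_1>0$.

**Step 2: Concentration.** The absolute row sums of $W'W$ are at most $L^2$. Therefore
$$
\text{changing one vector $\phi_j$ changes each entry of the Gram matrix by at most }4L^2L_x^2.\tag{15}
$$
McDiarmid's inequality, applied entrywise, gives $\mathbb P(\|V_m-\overline V\|_{\rm op}>n^{3/4})\le8d^2e^{-c_2\sqrt n}$ for a constant $c_2>0$. Markov's inequality gives $\mathbb P(\Xi>c_1n^{1/4}/2)=O(n^{-k})$ for every $k$. Outside these two events, $\lambda_{\min}(V_m)\ge c_1n/(2\Xi)$, and so $b_m(x)^2\le C\Xi/n$ whenever $\|x\|_2\le L_x$.

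**Step 3: Regret.** Using $e^{-u}\le Cu^{-2k}$ and $|g|\le2B$, we obtain $\mathbb Ee^{-u_m(x)}\le C(ng(x)^2)^{-k}$ for $\mathcal P$-almost every $x$ with $g(x)\ne0$. Take $k=2+\gamma$ and apply Theorem 4.2 with $\alpha=1/2$. With $h=n^{-1/2}$, this gives $\bar q_{m+1}(x)\le C(h/|g(x)|)^{2+\gamma}$. By (11),
$$
\mathbb E[|g(X)|\bar q_{m+1}(X)]\le C_0h^{1+\gamma}+Ch^{2+\gamma}\,\mathbb E\big[|g(X)|^{-1-\gamma};|g(X)|>h\big]\le Cn^{-(1+\gamma)/2}.
$$
By (1) and (4), $n\ge\bar N_{t-1}/(4L)$ for every round $t$ in epoch $m+1$. Summing over rounds proves the bound, and the three rates follow as in (13). ∎

## F Proof of Theorem 4.7: Asymptotic Normality

**Step 1: The optimal value.** We have $\sum_{t,i}R_{ti}=\sum_{t,i}(F_{ti}+\epsilon_{ti})-E_T$, where $E_T\ge0$ is the realized regret. By Theorem 4.3, $\mathbb EE_T=\mathrm{Reg}_T=o(\bar N_T^{1/2})$, so $E_T=o_p(\bar N_T^{1/2})$. The variables $F_{ti}+\epsilon_{ti}$ are independent, with variance at least $\sigma^2$ and uniformly bounded third absolute moments. Lyapunov's central limit theorem proves part 1.

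**Step 2: The coefficients.** Since $\mathbb P(g(X)=0)=0$, (12) implies $\mathbb E\bar q_m(X)\to0$. The expected number of non-oracle actions is thus $o(\bar N_T)$. Let $\widehat G_T=\bar N_T^{-1}\sum_{t\le T}\widetilde X_t'\widetilde X_t$. By (15), $\widehat G_T$ differs from its oracle version by $o_p(1)$. The oracle version converges in probability to $G_*$, by McDiarmid's inequality and Assumption 3.

Put $Z_T=\bar N_T^{-1/2}\sum_{t\le T}\widetilde X_t'\epsilon_t$. Conditioning round by round shows that, for every $v$,
$$
\mathbb E\exp\{\mathrm iv'Z_T+\sigma^2v'\widehat G_Tv/2\}=1 .
$$
The matrices $\widehat G_T$ are uniformly bounded and converge in probability to $G_*$. Hence $\mathbb Ee^{\mathrm iv'Z_T}\to e^{-\sigma^2v'G_*v/2}$. With probability tending to one, $\sqrt{\bar N_T}(\widehat\beta_T-\beta)=\widehat G_T^{-1}Z_T$, and Slutsky's theorem proves part 2. ∎

## G Proof of Theorem 5.1: $K$ Arms

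Let $\alpha=(2+\gamma)/(3+\gamma)$. For each $(x,\varsigma)$, let $a^*$ be the first arm maximizing $\varsigma f(x,\cdot)$. Fix an arm $a$ and write $\Delta=\Delta_a(x,\varsigma)$. Let $b$ be the quantity $b_m(x)$ for the contrast $\phi(x,a^*)-\phi(x,a)$, and define
$$
\kappa=\min\{p_m(a),p_m(a^*)\},\qquad\Gamma(x,\varsigma)=\mathbb E[\kappa\min(1,b^2)].
$$

**Step 1: Leverage.** Given $\mathcal F_{m-1}$, the $r=2^{m-1}$ design matrices of epoch $m$ are i.i.d. Let $\widetilde X_0$ be the design matrix of one more independent round, indexed by 0, generated by the same rule. Put $V=V_m+\lambda\,\mathrm{Id}$ and $Q=\|\widetilde X_0V^{-1/2}\|_F^2$. Then $V+\widetilde X_0'\widetilde X_0\preceq(1+Q)V$, so exchangeability of the $r+1$ rounds gives
$$
\tfrac12\mathbb E\min(1,Q)\le\mathbb E\frac Q{1+Q}\le\mathbb E\operatorname{tr}\big\{\widetilde X_0(V+\widetilde X_0'\widetilde X_0)^{-1}\widetilde X_0'\big\}\le\frac{Kd}{r+1}.
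$$

Condition on everything except the action of unit $i$ in round 0. Switching that action from $a$ to $a^*$ adds $W_{0,\cdot i}\,c'$ to $\widetilde X_0$, where $c$ is the contrast and $\|W_{0,\cdot i}\|_2\ge1$. One of the two actions therefore gives $Q\ge\frac14\|c\|^2_{V^{-1}}$, and it has probability at least $\kappa$. Letting $\lambda\downarrow0$,
$$
\mathbb E\big[\mathbf 1\{i\le N_0\}\,\Gamma(X_{0i},\operatorname{sgn}\omega_{0i})\big]\le8Kd/r.\tag{16}
$$

**Step 2: The probability of arm $a$.** Fix $(x,\varsigma)$ with $\Delta>0$, and put $u=\Delta/(\sigma b)$. Call a pair of arms $(a_1,a_2)$ *ordered* if $\varsigma f(x,a_1)\ge\varsigma f(x,a_2)$. For each ordered pair, $y_m=\varsigma S_m^{a_1a_2}(x)$ obeys a recursion of the form (9), and hence satisfies (10).

Let $Y$ be the maximum of $(y_m)_-$, $(y_{m+1})_-$ and $|\xi_m|$ over all ordered pairs. Each exponential moment of $Y$ is bounded uniformly in $(m,x,\varsigma)$. The scores are antisymmetric in the two arms, so all $\ell$'s are nonnegative and $\ell_m^{a^*},\ell^{a^*}_{m+1}\le Y$. We claim that
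$$
\ell^a_{m+1}\ge\ell_m^a-\sqrt{\ell^a_m}-Y\qquad\text{and}\qquad\ell^a_{m+1}\ge u-2Y.\tag{17}
$$
For the first inequality, let $a'$ attain the maximum defining $\ell^a_m$. If $(a',a)$ is ordered, apply (9) to that pair. Otherwise $(a,a')$ is ordered, so $\ell_m^a\le Y$ and the right side is nonpositive. The second inequality follows from (9) for the pair $(a^*,a)$.

Combine the two bounds in (17) with weights $1-\eta$ and $\eta=(1-\alpha)/2$. This gives
$$
\ell^a_{m+1}\ge\alpha\ell_m^a+\eta u-2Y-1/(4\eta).
$$
In epochs $m$ and $m+1$, the normalizing sum of the sampling rule lies in $[e^{-Y},K]$. Thus $p_{m+1}(a)\le e^{Y-\ell^a_{m+1}}$ and $\kappa\ge e^{-\ell_m^a-Y}/K$. It follows that
$$
p_{m+1}(a)\le Ce^{4Y}\{\kappa\min(1,u^{-2})\}^\alpha .
$$
Since $\Delta\le2B$, we have $\min(1,u^{-2})\le(\sigma^2+4B^2)\min(1,b^2)/\Delta^2$. Hölder's inequality yields
$$
\mathbb Ep_{m+1}(a)\le C\min\{1,(\Gamma(x,\varsigma)/\Delta^2)^\alpha\}.
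$$

**Step 3: Sum over rounds.** Apply Lemma C.1 and (16) to each unit index $i\le n_0$ and each arm $a$, setting $\Delta=\Gamma=0$ when unit $i$ is absent. Since $|\omega_{ti}|\le n_0$, each round of epoch $m+1$ has regret at most $C(d/2^{m-1})^\theta$. That epoch has $2^m$ rounds, and it starts by round $T$ only if $2^m\le T$. The first round costs at most $2Bn_0^2$. Summing the geometric series gives $\mathrm{Reg}_T\le Cd^\theta T^{1-\theta}$. ∎
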